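\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}

\title{Kernel-based potential mean-field games trained on\\ finite samples: convergence and the overfitting threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider potential mean-field games whose terminal constraint is replaced by a squared maximum mean discrepancy (MMD) with weight $\lambda$. Nakano proved that near-minimizers of the population objective attain the constrained value as $\lambda\to\infty$. We extend this theorem to controls trained on one fixed set of $N$ target samples and $M$ random Fourier frequencies, and we add convergence of the path laws in total variation. Apart from $\lambda,M,N\to\infty$, the only extra hypothesis is that an information gain of the kernel be $o(N)$. In particular, $M$ may grow arbitrarily slowly relative to $\lambda$. For the Gaussian kernel and a class of targets containing all nondegenerate finite Gaussian mixtures on $\RR^d$, we find the critical exponents. Convergence holds if $\min\{(\log\lambda)^{d+1},M\}\le N^{1-\epsilon}$, and the control energy diverges if this minimum is at least $N^{1+\epsilon}$.
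\end{abstract}

\section{Introduction}\label{sec:1}

A potential mean-field game (MFG) with a planning constraint asks for the cheapest way to steer a diffusing population from a law $\mu_0$ to a law $\mu_T$ when both control effort and congestion are charged. Nakano \cite{nak} relaxes the constraint and minimizes
\begin{equation}\label{eq:pop}
 \frac12\EE\int_0^T|u(t,X_t)|^2dt+c\int_0^T\cR[\mathcal L(X_t)]\,dt
 +\lambda\gamma_K(\mathcal L(X_T),\mu_T)^2,
\end{equation}
where $\cR$ is a kernel interaction energy and $\gamma_K$ is the MMD of a kernel $K$. Both are estimated with random Fourier features \cite{rr}. The main theorem of that paper \cite[Theorem~4.9]{nak} concerns near-minimizers of \eqref{eq:pop} as $\lambda\to\infty$. It shows that the penalty term vanishes and that the remaining cost tends to the constrained value $H_c^*$. Samples enter afterwards: uniformly bounded population near-minimizers are \emph{evaluated} on an independent batch, under the conditions $\lambda_n^2\log n=o(M_n)$ and $\lambda_n^2\log n=o(N_n)$ \cite[Corollary~4.11]{nak}.

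When $\mu_T$ is known only through a data set, the objective \eqref{eq:pop} is unavailable. One must \emph{train} against the empirical law, and one may also fix the frequencies in advance. Two things can then go wrong. Finitely many frequencies do not determine a probability measure. Moreover, no control of finite energy reaches an empirical law, so a large penalty can make the control spend its energy on individual data points. This paper studies when the conclusions of Nakano's theorem survive.

\paragraph{Relation to existing work.}
The passage from soft to hard terminal constraints for a known target is studied in \cite{ht,gzz,mtx,bdh}, with rates in \cite{mtx,bdh}. The closest result we know for empirical targets is due to Boutayeb and Missaoui \cite[Theorem~4.6]{bm}. For a Sinkhorn penalty on the torus, they show that the \emph{terminal} laws of near-minimizers converge in Wasserstein distance, with no relation between the penalty and the sample size. We ask for convergence of the cost and of the whole path law, and for the MMD penalty we show that this does require such a relation. The statistical results of \cite{pnw,bnps} concern estimators of Schr\"odinger bridges built from potentials, not from a terminal penalty. Relative entropy minimization under a growing number of empirical moment constraints was analysed for classical bases by Barron and Sheu \cite{bs}.

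Several of our tools are borrowed. Decomposing a measure at a log-determinant cost in entropy is an idea of Eldan \cite{eld}, which we use in the Gaussian-channel form of El Alaoui and Montanari \cite{em}. Passing from a conditioned sample to one of its coordinates follows Csisz\'ar \cite{csi}. The log-determinant itself is familiar from Gaussian process regression \cite{skf}. The Fej\'er products in Section~\ref{sec:a} come from the Bohr--Jessen proof of Kronecker's theorem \cite{bj}. Products of test functions that vanish on separated subsets of the atoms are used in positive super-resolution \cite{mc}; see \cite{kr} for the multivariate problem.

\paragraph{Scope.}
As in \cite[Theorem~4.9]{nak}, we optimize over all admissible feedback controls in continuous time. The target sample and the frequencies are fixed. The controlled paths, which can be simulated at will, are averaged out. We do not analyse network approximation, time discretization or gradient descent. The dimension is fixed.

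\paragraph{Contributions.}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under Nakano's assumptions on the kernels and marginals, trained near-minimizers converge in cost and in total variation on path space whenever an information gain $\Gamma_M(\lambda)$ is $o(N)$ (Theorem~\ref{thm:main}). The case $M=N=\infty$ contains \cite[Theorem~4.9]{nak}. For every admissible kernel, $\lambda=O(N)$ suffices, however slowly $M\to\infty$.
\item For Mat\'ern-type kernels and bounded, compactly supported target densities, the resulting condition on $\lambda$ is also necessary when $M=\infty$ (Proposition~\ref{prop:matern}).
\item For the Gaussian kernel and targets such as those in the bridge experiments of \cite{nak}, the transition from convergence to divergent energy occurs at
\[
 \min\{(\log\lambda)^{d+1},\,M\}=N^{1+o(1)}
\]
(Theorem~\ref{thm:gauss}). Thus $\lambda$ may be as large as $\exp(N^{1/(d+1)-\epsilon})$ for any $M\to\infty$. If $M\le N^{1-\epsilon}$, it needs no upper bound at all.
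\end{enumerate}

Section~\ref{sec:2} defines the sampled kernel costs and the information gain. Section~\ref{sec:3} formulates the training problem and states the results. Section~\ref{sec:4} contains the proofs.

\paragraph{Notation.}
For a finite signed measure $\theta$ on $\RR^d$, put $\tilde\theta(\xi)=\int e^{\ii\xi\cdot x}\theta(dx)$. We write $H(\cdot\mid\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, $Q_t$ for the time-$t$ marginal of a path law $Q$, and $B(x,r)$ for a closed Euclidean ball. Also $\sinc y=(\sin y)/y$ and $\log^+y=\log\max\{y,1\}$. The constant $C$ may change from line to line and never depends on $\lambda$, $M$ or $N$. The abbreviation w.h.p.\ means with probability tending to one.

\section{Fourier representation and information gain}\label{sec:2}

\subsection{Kernel costs with sampled frequencies}

Throughout, both kernels $K$ and $W$ satisfy the assumption of \cite{nak}:
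\begin{enumerate}
\item[(A)] The kernel is symmetric and has the form $\Phi(x-y)$, where $\Phi$ is bounded, continuous and integrable, with a strictly positive integrable Fourier transform.
\end{enumerate}
By rescaling $\lambda$ and $c$ we may take $K(0,0)=W(0,0)=1$. Then $K(x,y)=\int e^{\ii\xi\cdot(x-y)}\rho(d\xi)$ for a probability measure $\rho$ with a positive continuous density. The measure $\rho_W$ is defined from $W$ in the same way.

Let $Y_1,\dots,Y_N\sim\mu_T$, $Z_1,\dots,Z_M\sim\rho$ and $Z_1',\dots,Z_M'\sim\rho_W$ be independent. Denote their empirical measures by $\mu^N$, $\rho^M$ and $\rho_W^M$. We allow $M$ or $N$ to be infinite, with $\mu^\infty=\mu_T$, $\rho^\infty=\rho$ and $\rho_W^\infty=\rho_W$. Set
\[
 \gamma_M(\mu,\nu)^2=\int|\tilde\mu-\tilde\nu|^2d\rho^M,\qquad
 \cR_M[\nu]=\frac12\int|\tilde\nu|^2d\rho_W^M .
\]
For $M=\infty$ these are the squared MMD $\gamma_K(\mu,\nu)^2$ and the interaction energy $\cR[\nu]=\frac12\iint W\,d\nu\,d\nu$.

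\subsection{Information gain}

Let $\kappa_1\ge\kappa_2\ge\dots\ge0$ be the eigenvalues of the integral operator with kernel $K$ on $L^2(\mu_T)$. Their sum is $1$. Define
\begin{equation}\label{eq:Gamma}
 \Gamma(\lambda)=\sum_j\log(1+\lambda\kappa_j),\qquad
 \Gamma_M(\lambda)=\min\Bigl\{\Gamma(\lambda),\ 2M\log\Bigl(1+\frac{\lambda}{2M}\Bigr)\Bigr\},
\end{equation}
with $\Gamma_\infty=\Gamma$. By dominated convergence, $\Gamma(\lambda)=o(\lambda)$ as $\lambda\to\infty$.

\section{Potential mean-field game formulation and convergence analysis}\label{sec:3}

\subsection{The training objective}

Fix $T,\sigma>0$, $c\ge0$, and laws $\mu_0,\mu_T$ with finite second moments. As in \cite{nak}, an element of $\cA$ is a Borel drift $u$ together with the law $Q^u$ of a weak solution of
\[
 dX_t=u(t,X_t)\,dt+\sigma\,dB_t,\qquad X_0\sim\mu_0,
\]
such that $\cC(u):=\EE_{Q^u}\int_0^T|u(t,X_t)|^2dt<\infty$. Put $\cR_T(u)=\int_0^T\cR[Q_t^u]\,dt$. The training objective is
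\begin{equation}\label{eq:J}
 \cJ_{\lambda,M,N}(u)=\frac12\cC(u)+c\int_0^T\cR_M[Q_t^u]\,dt+\lambda\gamma_M(Q_T^u,\mu^N)^2 .
\end{equation}
Averaging the random Fourier $U$-statistic loss \cite[(4.7)]{nak} over the simulated paths gives \eqref{eq:J} up to an additive term that does not depend on $u$. For $M=N=\infty$, \eqref{eq:J} is the population objective \eqref{eq:pop}.

Let $P$ be the law of the uncontrolled process. Let $\cQ$ be the set of laws $Q$ on $C([0,T];\RR^d)$ with $Q_0=\mu_0$ and $H(Q\mid P)<\infty$. We quote the following consequence of Girsanov's theorem, F\"ollmer's representation and the mimicking theorem \cite[Corollary~3.7]{brsh}. See \cite[Lemma~4.7 and the proof of Lemma~4.8]{nak}.

\begin{lem}[Entropy and energy]\label{lem:ee}
Every $u\in\cA$ satisfies $\sigma^2H(Q^u\mid P)\le\frac12\cC(u)$. For every $Q\in\cQ$ there is $u\in\cA$ with $Q_t^u=Q_t$ for all $t$ and $\frac12\cC(u)\le\sigma^2H(Q\mid P)$.
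\end{lem}

The value of the constrained problem is therefore
\begin{equation}\label{eq:Hstar}
 H_c^*=\inf\Bigl\{\sigma^2H(Q\mid P)+c\int_0^T\cR[Q_t]\,dt:\ Q\in\cQ,\ Q_T=\mu_T\Bigr\}.
\end{equation}
We assume throughout that $H_c^*<\infty$, so that $\mu_T$ has a density $p$. Relative entropy is strictly convex with weakly compact sublevel sets, and $\cR$ is convex, bounded and weakly continuous. Hence \eqref{eq:Hstar} has a unique minimizer $Q^*$.

\subsection{Convergence of trained controls}

A \emph{schedule} is a deterministic sequence $(\lambda_n,M_n,N_n)$ with $0<\lambda_n<\infty$ and $\lambda_n,M_n,N_n\to\infty$. Write $\cJ_n$ for the corresponding objective. The samples at different stages may be coupled in any way. Data-dependent controls $u_n\in\cA$ are \emph{near-minimizers} if
\begin{equation}\label{eq:near}
 \cJ_n(u_n)\le\max\Bigl\{\inf_{u\in\cA}\cJ_n(u),\ H_c^*\Bigr\}+\varepsilon_n
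\end{equation}
for some deterministic $\varepsilon_n\to0$. Their laws and costs are assumed to be measurable. For $M_n=N_n=\infty$ the maximum equals $H_c^*$, and \eqref{eq:near} is the hypothesis of \cite[Theorem~4.9]{nak}.

\begin{thm}[Convergence of trained controls]\label{thm:main}
Suppose that the schedule satisfies
\begin{equation}\label{eq:cond}
 \Gamma_{M_n}(\lambda_n)/N_n\longrightarrow0 .
\end{equation}
Then all near-minimizers satisfy, in probability,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sqrt{\lambda_n}\,\gamma_{M_n}(Q_T^{u_n},\mu^{N_n})\to0$;
\item $\frac12\cC(u_n)+c\cR_T(u_n)\to H_c^*$ and $\cJ_n(u_n)\to H_c^*$;
\item $\|Q^{u_n}-Q^*\|_{\mathrm{TV}}\to0$.
\end{enumerate}
Condition \eqref{eq:cond} holds if $\lambda_n=O(N_n)$, and also if $M_n\log\lambda_n=o(N_n)$.
\end{thm}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

We call a schedule \emph{consistent} if (i)--(iii) hold in probability for all near-minimizers. The obvious competitor $Q^*$ pays an expected penalty of order $\lambda/N$, so it yields consistency only for $\lambda=o(N)$. The proof uses instead a competitor adapted to the data. For a deterministic starting point, this competitor gives an explicit bound.

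\begin{prop}[Finite-sample bound]\label{prop:dirac}
If $\mu_0$ is a Dirac mass, then for all $\lambda,M,N$,
\[
 \EE\inf_{u\in\cA}\cJ_{\lambda,M,N}(u)\le H_c^*+\Bigl(1+\frac{\sigma^2+cT}{2}\Bigr)\frac{\Gamma_M(\lambda)}{N}.
\]
\end{prop}

The next result shows that boundedness of the ratio in \eqref{eq:cond} would not be enough.

\begin{prop}[Mat\'ern-type kernels]\label{prop:matern}
Suppose that the density of $\rho$ is bounded above and below by positive multiples of $(1+|\xi|^2)^{-s}$, where $s>d/2$, and that $p$ is bounded with compact support. Then $\Gamma(\lambda)\le C\lambda^{d/(2s)}$. A schedule with $M_n=\infty$ and $N_n<\infty$ is consistent if and only if $\lambda_n=o(N_n^{2s/d})$.
\end{prop}

Both propositions are proved in Section~\ref{sec:props}.

\subsection{The threshold for the Gaussian kernel}

We now impose the following condition.
\begin{enumerate}
\item[(G)] $K(x,y)=e^{-\alpha|x-y|^2}$ for some $\alpha>0$. The density $p$ is positive and $C^1$, with $p(x)\le Ce^{-|x|^2/C}$ and $|\nabla\log p(x)|\le C(1+|x|)$.
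\end{enumerate}
Every finite mixture of nondegenerate Gaussians qualifies as a target. Under (G), $H_c^*<\infty$ holds automatically, by \eqref{eq:bridge} below.

\begin{thm}[Overfitting threshold]\label{thm:gauss}
Assume \textup{(G)}. For a schedule with $N_n<\infty$, put
\[
 D_n=\min\{(\log\lambda_n)^{d+1},\,M_n\},
\]
and let $\epsilon>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $D_n\le N_n^{1-\epsilon}$ for all large $n$, the schedule is consistent. It is also consistent if $(\log\lambda_n)^{d+1}=o(N_n)$.
\item If $D_n\ge N_n^{1+\epsilon}$ for all large $n$, then $\cC(u_n)\to\infty$ in probability for all near-minimizers.
\end{enumerate}
\end{thm}
\begin{proof}
See Sections~\ref{sec:a} and~\ref{sec:b}.
\end{proof}

\begin{rem}
Part (a) goes beyond Theorem~\ref{thm:main}, because it allows arbitrarily large $\lambda_n$. For $M\le N^{1-\epsilon}$, the proof produces controls that match all $M$ empirical Fourier coefficients exactly, at cost $H_c^*+o(1)$.
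\end{rem}

\begin{rem}
For a Gaussian target, the number of eigenvalues $\kappa_j$ above $1/\lambda$ is of order $(\log\lambda)^d$. Counting effective parameters would thus suggest the exponent $d$, which part (b) rules out. In its proof, the terminal law is forced to resolve many data points in the tail of $\mu_T$ to exponential precision. The entropy cost of each such point accounts for the additional power.
\end{rem}

\section{Proofs}\label{sec:4}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For a probability measure $\nu$ with density $q$, define
\[
 \Delta(\nu)=\int(q-p)^+\bigl(1+|x|^2+\log^+(q-p)\bigr)\,dx .
\]
This functional is convex and vanishes at $\mu_T$. We reduce the theorem to the static quantity
\[
 \cE(\lambda,M,N)=\inf_\nu\bigl\{\Delta(\nu)+\lambda\gamma_M(\nu,\mu^N)^2\bigr\}.
\]
It is upper semicontinuous in the data, hence measurable.

Let $\vartheta\ll\mu_0$ and $\nu=q\,dx$ be probability measures. Denote by $Q[\vartheta,\nu]$ the mixture of the Brownian bridges of $P$ with endpoint law $\vartheta\otimes\nu$. Its relative entropy equals that of its endpoint law, so the formula for the heat kernel gives
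\begin{equation}\label{eq:bridge}
 H(Q[\vartheta,\nu]\mid P)\le H(\vartheta\mid\mu_0)+\int q\log^+q\,dx+C\Bigl(1+\int|x|^2d(\vartheta+\nu)\Bigr).
\end{equation}

\begin{lem}[Changing the terminal law]\label{lem:rec}
If $\Delta(\nu_n)\to0$, then for large $n$ there are $Q^n\in\cQ$ with $Q_T^n=\nu_n$, $\|Q^n-Q^*\|_{\mathrm{TV}}\to0$ and $\limsup_nH(Q^n\mid P)\le H(Q^*\mid P)$.
\end{lem}

\begin{proof}
Let $q_n$ be the density of $\nu_n$, and put $\eta_n=\int(q_n-p)^+dx$, which tends to $0$. If $\eta_n=0$, take $Q^n=Q^*$. Otherwise consider the measure $S^n=\min\{1,(q_n/p)(X_T)\}\,Q^*$, whose mass is $1-\eta_n$. Define probability measures $\vartheta_n,\nu_n'$ and $Q^n$ by
\[
 \eta_n\vartheta_n=\mu_0-S_0^n,\qquad \eta_n\nu_n'=(q_n-p)^+dx,\qquad
 Q^n=S^n+\eta_nQ[\vartheta_n,\nu_n'].
\]
Then $Q_0^n=\mu_0$, $Q_T^n=\nu_n$, and $Q^n\to Q^*$ in total variation.

The $P$-densities of $S^n/(1-\eta_n)$ converge in $L^1(P)$ to $dQ^*/dP$ and are eventually at most $2\,dQ^*/dP$. By dominated convergence their entropies tend to $H(Q^*\mid P)$. Since $\eta_n\vartheta_n\le\mu_0$, we have $H(\vartheta_n\mid\mu_0)\le\log(1/\eta_n)$ and $\eta_n\int|x|^2d\vartheta_n\to0$. Therefore \eqref{eq:bridge} yields
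\[
 \eta_nH(Q[\vartheta_n,\nu_n']\mid P)\le2\eta_n\log(1/\eta_n)+C\Delta(\nu_n)+o(1)\longrightarrow0 .
\]
Convexity of relative entropy completes the proof.
\end{proof}

\begin{lem}[Reduction]\label{lem:red}
A schedule is consistent if $\cE(\lambda_n,M_n,N_n)\to0$ in probability.
\end{lem}

\begin{proof}
Every subsequence has a further subsequence along which, almost surely,
\begin{equation}\label{eq:as}
 \cE(\lambda_n,M_n,N_n)\to0,\qquad
 \mu^{N_n}\to\mu_T,\quad\rho^{M_n}\to\rho,\quad\rho_W^{M_n}\to\rho_W\quad\text{weakly}.
\end{equation}
It suffices to prove (i)--(iii) for a fixed realization satisfying \eqref{eq:as}. Weak convergence $\nu_n\to\nu$ implies locally uniform convergence of the characteristic functions. Consequently it implies
\begin{equation}\label{eq:cont}
 \cR_{M_n}[\nu_n]\to\cR[\nu],\qquad \gamma_{M_n}(\nu_n,\mu^{N_n})\to\gamma_K(\nu,\mu_T).
\end{equation}

Choose $\nu_n$ with $\Delta(\nu_n)+\lambda_n\gamma_{M_n}(\nu_n,\mu^{N_n})^2\to0$. Lemmas~\ref{lem:rec} and~\ref{lem:ee}, together with \eqref{eq:cont} and bounded convergence in $t$, give $\limsup_n\inf\cJ_n\le H_c^*$. Hence $\limsup_n\cJ_n(u_n)\le H_c^*$.

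By Lemma~\ref{lem:ee}, the laws $Q^{u_n}$ have bounded entropy, so they are relatively compact. Let $Q$ be a limit point. Since $\lambda_n\to\infty$, \eqref{eq:cont} shows that $\gamma_K(Q_T,\mu_T)=0$, that is, $Q_T=\mu_T$. By lower semicontinuity of entropy and \eqref{eq:cont}, $Q$ minimizes \eqref{eq:Hstar}. Thus $Q^{u_n}\to Q^*$ weakly, and both the sampled and the population interaction costs converge to that of $Q^*$. Subtracting this limit gives
\begin{align*}
 \sigma^2H(Q^*\mid P)&\le\liminf_n\sigma^2H(Q^{u_n}\mid P)\\
 &\le\limsup_n\Bigl[\tfrac12\cC(u_n)+\lambda_n\gamma_{M_n}(Q_T^{u_n},\mu^{N_n})^2\Bigr]\le\sigma^2H(Q^*\mid P).
\end{align*}
With Lemma~\ref{lem:ee}, this proves (i), (ii) and $H(Q^{u_n}\mid P)\to H(Q^*\mid P)$. Finally put $\bar Q^n=(Q^{u_n}+Q^*)/2$. Then
\[
 H(Q^{u_n}\mid\bar Q^n)+H(Q^*\mid\bar Q^n)=H(Q^{u_n}\mid P)+H(Q^*\mid P)-2H(\bar Q^n\mid P).
\]
This nonnegative quantity tends to $0$ by lower semicontinuity, and Pinsker's inequality gives (iii).
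\end{proof}

Our competitor is the posterior law of one data point, given a noisy observation of the empirical feature mean.

\begin{lem}[Fitting the sample at small entropy cost]\label{lem:channel}
Let $N<\infty$. On an extension of the probability space there is a random probability measure $\nu$, independent of $(Z_r')$, such that
\[
 \EE\nu=\mu_T,\qquad \EE H(\nu\mid\mu_T)\le\frac{\Gamma_M(\lambda)}{2N},\qquad
 \lambda\,\EE\gamma_M(\nu,\mu^N)^2\le\frac{\Gamma_M(\lambda)}{N}.
\]
\end{lem}

\begin{proof}
First condition on the frequencies. Let $\phi(x)\in L^2(\rho^M;\RR^2)$ be the function $\xi\mapsto(\cos\xi\cdot x,\sin\xi\cdot x)$, so that $\gamma_M(\mu,\nu)=\|\int\phi\,d(\mu-\nu)\|$. Let $(e_j)$ be an orthonormal eigenbasis of $\int\phi\otimes\phi\,d\mu_T$, with eigenvalues $\kappa_j'$, and put $G=\sum_j\log(1+\lambda\kappa_j')$. With independent standard normal variables $\zeta_j$, set
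\[
 S_j=\int\langle e_j,\phi\rangle\,d(\mu^N-\mu_T),\qquad O_j=\sqrt{N\lambda}\,S_j+\zeta_j .
\]
Then $\EE S_j=0$ and $\EE S_j^2\le\kappa_j'/N$. Let $\nu$ be the conditional law of $Y_1$ given $O=(O_j)$. By exchangeability $\nu=\EE[\mu^N\mid O]$, and clearly $\EE\nu=\mu_T$.

The $Y_i$ are independent, and the $O_j$ are conditionally independent given $Y=(Y_i)$. The capacity bound for the scalar Gaussian channel therefore gives
\[
 N\,\EE H(\nu\mid\mu_T)=\sum_iI(Y_i;O)\le I(Y;O)\le\sum_jI(Y;O_j)\le\frac G2 .
\]
The $j$th coordinate of $\int\phi\,d(\nu-\mu^N)$ is $\EE[S_j\mid O]-S_j$. Comparing with the best linear predictor of $S_j$ from $O_j$, we obtain
\[
 \lambda\,\EE\gamma_M(\nu,\mu^N)^2\le\frac1N\sum_j\frac{\lambda\kappa_j'}{1+\lambda\kappa_j'}\le\frac GN .
\]

It remains to average $G$ over the frequencies. The $\kappa_j'$ sum to $1$ and at most $2M$ of them are nonzero. For finite $M$, concavity gives $G\le2M\log(1+\lambda/(2M))$. The nonzero $\kappa_j'$ are also the nonzero eigenvalues of the operator $L$ on $L^2(\mu_T)$ with kernel $\langle\phi(x),\phi(y)\rangle$. This kernel has mean $K(x,y)$. Let $(g_j)$ be an orthonormal eigenbasis for $K$. Jensen's inequality, applied to the spectral measures of $L$ and then to the frequencies, yields
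\[
 \EE G=\sum_j\EE\langle g_j,\log(1+\lambda L)g_j\rangle\le\sum_j\log\bigl(1+\lambda\EE\langle g_j,Lg_j\rangle\bigr)=\Gamma(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N=\infty$, then $\cE=0$. Otherwise take $\nu$ from Lemma~\ref{lem:channel} and put $h=d\nu/d\mu_T$. The function $w=1+|x|^2+\log^+p$ belongs to $L^1(\mu_T)$, because $H(\mu_T\mid P_T)<\infty$ and $P_T$ has a bounded density. We have $\log^+((h-1)p)\le\log^+h+\log^+p$, and $(y-1)\log y\le2(y\log y-y+1)$ for $y\ge1$. Hence
\[
 \Delta(\nu)\le\int(h-1)^+w\,d\mu_T+2H(\nu\mid\mu_T).
\]
Let $\delta=\Gamma_M(\lambda)/N$, and split the integral according to whether $w\le R$. Pinsker's inequality and $\EE\nu=\mu_T$ give
\begin{equation}\label{eq:Ebound}
 \EE\,\cE(\lambda,M,N)\le2\delta+R\sqrt\delta+\int_{\{w>R\}}w\,d\mu_T\qquad\text{for every }R>0 .
\end{equation}
Under \eqref{eq:cond}, let $n\to\infty$ and then $R\to\infty$, and apply Lemma~\ref{lem:red}. The last assertion of the theorem follows from \eqref{eq:Gamma} and $\Gamma(\lambda)=o(\lambda)$.
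\end{proof}

\begin{rem}[Almost-sure convergence]
Conclusions (i)--(iii) hold almost surely if $\lambda_n\log n=o(N_n)$ and $\log n=o(M_n)$. Indeed, $\cE\le\lambda\gamma_M(\mu_T,\mu^N)^2$. By the bounded differences inequality, $\gamma_M(\mu_T,\mu^N)$ exceeds $(1+t)/\sqrt N$ with probability at most $e^{-t^2/2}$. Take $t=2\sqrt{\log n}$, and apply Hoeffding's inequality to a countable convergence-determining family of bounded functions. The Borel--Cantelli lemma then gives \eqref{eq:as} along the whole sequence.
\end{rem}

\subsection{Proofs of Propositions~\ref{prop:dirac} and~\ref{prop:matern}}\label{sec:props}

\begin{proof}[Proof of Proposition~\ref{prop:dirac}]
Take $\nu=h\mu_T$ from Lemma~\ref{lem:channel}, or $h=1$ if $N=\infty$, and put $Q=h(X_T)Q^*$. Then $Q_T=\nu$ and $\EE Q=Q^*$. Also $Q_0=\mu_0$, since $\mu_0$ is a Dirac mass. It follows that $\EE H(Q\mid P)=H(Q^*\mid P)+\EE H(\nu\mid\mu_T)$. By independence from $(Z_r')$ and Pinsker's inequality,
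\[
 \EE\cR_M[Q_t]=\cR[Q_t^*]+\frac12\EE\int|\tilde Q_t-\tilde Q_t^*|^2d\rho_W\le\cR[Q_t^*]+\EE H(\nu\mid\mu_T).
\]
Now use Lemma~\ref{lem:ee} and the two bounds of Lemma~\ref{lem:channel}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matern}]
The reproducing kernel Hilbert space of $K$ is the Sobolev space $H^s(\RR^d)$, with an equivalent norm. The $\kappa_j$ are the squared singular values of its embedding into $L^2(\mu_T)$. Multiplying by a smooth cutoff and truncating the Fourier series on a cube gives $\kappa_j\le Cj^{-2s/d}$. Hence
\[
 \Gamma(\lambda)\le\int_0^\infty\log(1+C\lambda t^{-2s/d})\,dt\le C\lambda^{d/(2s)},
\]
and sufficiency follows from Theorem~\ref{thm:main}.

Conversely, suppose that the schedule is consistent and that $\lambda\ge N^{2s/d}/C$ along a subsequence. Let $h=aN^{-1/d}$. Let $f$ be the indicator of $\bigcup_iB(Y_i,2h)$, convolved with a standard mollifier supported in $B(0,h)$. Then $0\le f\le1$, $\int f\,d\mu^N=1$ and $\|f\|_{H^s}\le Ch^{-s}$. For a small fixed $a>0$ we also have $\int f\,d\mu_T\le1/2$. By (i),
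\[
 \Bigl|\int f\,d(Q_T^{u_n}-\mu^N)\Bigr|\le Ch^{-s}\gamma_K(Q_T^{u_n},\mu^N)\longrightarrow0
\]
in probability along the subsequence. This contradicts (iii).
\end{proof}

\subsection{Two estimates for band-limited functions}

Let $\cB(t)$ be the set of Fourier transforms of complex measures on $B(0,t)$ with total variation at most $1$. Such functions are bounded by $1$ and are $t$-Lipschitz. The class is translation invariant, and $\cB(t)\cdot\cB(t')\subset\cB(t+t')$. We shall use the window
\[
 \psi(x)=\prod_{j=1}^d\sinc(e\sqrt d\,x_j)\in\cB(ed).
\]
It satisfies $\psi(0)=1$, $\nabla\psi(0)=0$, and $|\psi(x)|\le1/e$ for $|x|\ge1$. The following estimates are of a classical type.

\begin{lem}\label{lem:bl}
There are constants $a_d,C>0$, depending only on $d$, such that the following hold for $t\ge1$ and $F\in\cB(t)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that every point of $[-2,2]^d$ is within distance $a_d/t$ of a point where $|F|\le\delta$. Then $|F|+t^{-1}|\nabla F|\le C(\delta+e^{-t})$ on $[-1,1]^d$.
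\item If $|F|\le\delta$ on $B(0,1)$ and $r\ge1$, then $|F|\le(6r)^{9tr}\delta+e^{-8tr}$ on $B(0,r)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $x_0\in[-1,1]^d$, put $G=F\,\psi(\cdot-x_0)^{\lceil t\rceil}\in\cB(Ct)$. Bernstein's inequality gives $\|\nabla G\|_\infty\le Ct\|G\|_\infty$. Outside $[-2,2]^d$ we have $|G|\le e^{-t}$. Inside, $|G|\le\delta+Ca_d\|G\|_\infty$. For small $a_d$ it follows that $\|G\|_\infty\le2\delta+e^{-t}$. Finally, $F$ and $G$ have the same value and gradient at $x_0$.

(ii) Restrict $F$ to a ray from the origin. Interpolate it at the nodes $j/m$, $1\le j\le m$, where $m=\lceil8tr\rceil$. On $[0,r]$ the Lagrange polynomial is bounded by
\[
 \delta\sum_{j=1}^m\frac{(rm)^{m-1}}{(j-1)!\,(m-j)!}=\delta\,\frac{(2rm)^{m-1}}{(m-1)!}\le(2er)^m\delta .
\]
The $m$th derivative is bounded by $t^m$, so the remainder is at most $(tr)^m/m!\le e^{-m}$.
\end{proof}

In the rest of Section~\ref{sec:4} we assume (G), omit the index $n$, and take $N$ large. We may suppose that $\epsilon<1/d$. Note that $\rho=\cN(0,2\alpha I_d)$.

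\subsection{Proof of Theorem~\ref{thm:gauss}(a)}\label{sec:a}

For a centred isotropic Gaussian measure, the eigenvalues of the Gaussian kernel are $ab^{j_1+\dots+j_d}$, with integers $j_1,\dots,j_d\ge0$ and constants $a>0$, $0<b<1$ \cite[Section~4.3.1]{rw}. By (G), $\mu_T$ is at most a constant times such a measure. The min--max principle, applied to the covariance operators, gives
\begin{equation}\label{eq:GammaG}
 \Gamma(\lambda)\le\sum_{j_1,\dots,j_d\ge0}\log\bigl(1+C\lambda b^{j_1+\dots+j_d}\bigr)\le C(\log\lambda)^{d+1},\qquad\lambda\ge2 .
\end{equation}
Theorem~\ref{thm:main} thus settles the case $(\log\lambda)^{d+1}=o(N)$. By passing to subsequences, it remains to treat $M\le N^{1-\epsilon}$ with $\lambda$ arbitrary. Put
\[
 k=N^{(1-\epsilon)/(d+1)},\qquad \ell=N^{(1-\epsilon/2)/(d+1)} .
\]
Then $M\le k^{d+1}$, $\ell^{d+1}=o(N)$, and $\ell/k$ is a positive power of $N$. We first show that the empirical feature mean is not too close to the boundary of the convex hull of the features.

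\begin{lem}\label{lem:interior}
W.h.p., every function $f(x)=\operatorname{Re}\sum_{r=1}^Ma_re^{\ii Z_r\cdot x}$ with $\sum_r|a_r|=1$ satisfies
\[
 \max_{B(0,e^\ell)}f\ge\int f\,d\mu^N+e^{-\ell}.
\]
\end{lem}

\begin{proof}
Let $J=\{r:|Z_r|\le1/k\}$. The following events hold w.h.p.
\begin{enumerate}[label=(E\arabic*)]
\item $N^{-2}\le|Z_r|\le\log N$ for all $r$, and $|J|\le k\log N$.
\item Every point of $[-2,2]^d$ is within distance $N^{-1/(d+1)}$ of some $Y_i$.
\item $|\sum_rj_rZ_r|\ge e^{-\ell/4}$ for every nonzero $j\in\mathbb Z^M$ that has $\max_r|j_r|\le N^5$ and at most two nonzero entries outside $J$.
\end{enumerate}
For (E1), use a union bound and $\EE|J|\le CMk^{-d}\le Ck$. For (E2), use a union bound over a grid and the positivity of $p$. For (E3), condition on $J$ with $|J|\le k\log N$. The $Z_r$ remain independent and have densities bounded by $Ck^d$. Each $j$ therefore fails with probability at most $Ck^de^{-d\ell/4}$, and there are only $\exp(O(k\log^2N))=e^{o(\ell)}$ such vectors.

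Work on these events. Put $v=\int f\,d\mu^N$, and suppose that $f<v+e^{-\ell}$ on $B(0,e^\ell)$. We may also assume $|Y_i|\le\log N$ for all $i$, since this holds w.h.p. All estimates below are uniform in $(a_r)$.

\emph{Step 1: $f$ is nearly constant on a large ball.}
The numbers $f(Y_i)-v$ sum to zero and are at most $e^{-\ell}$, so $|f(Y_i)-v|\le Ne^{-\ell}$. The function $F=(f-v)/2$ belongs to $\cB(\log N)\subset\cB(\ell)$. By (E2) and Lemma~\ref{lem:bl}(i) with $t=\ell$, we get $|F|\le CNe^{-\ell}$ on $B(0,1)$. Lemma~\ref{lem:bl}(ii), with $t=\log N$ and $r=k\log^3N$, then gives $|f-v|\le e^{-k}$ on $B(0,k\log^3N)$.

Integrating $f$ against $\cN(0,(k\log N)^2I_d)$, we obtain
\[
 v\le\sum_r|a_r|e^{-(k\log N)^2|Z_r|^2/2}+o(N^{-6}).
\]
The exponential factor is at most $1-N^{-4}$ for every $r$, and at most $e^{-(\log N)^2/2}$ for $r\notin J$. Let $J'$ be $J$ together with an index maximizing $|a_r|$, and put $b=\sum_{r\in J'}|a_r|$. Then $b\ge1/N$ and
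\begin{equation}\label{eq:v}
 v\le(1-N^{-4})b+o(N^{-6}).
\end{equation}

\emph{Step 2: the phases in $J'$ align elsewhere.}
Let $\Lambda(y)=\sum_{|j|<N^5}(1-|j|N^{-5})e^{\ii jy}\ge0$ be the Fej\'er kernel, and set
\[
 w(x)=\prod_{r\in J'}\Lambda(Z_r\cdot x+\arg a_r).
\]
The absolute values of the coefficients in the expansion of $w$ sum to $N^{5|J'|}=e^{o(\ell)}$. Let $V\sim\cN(0,e^\ell I_d)$, and let $\EE_V$ denote expectation over $V$ only. Expand $w(V)$ and $w(V)f(V)$ into exponentials $\exp(\ii\sum_rj_rZ_r\cdot V)$. By (E3), each exponential with $j\ne0$ has expectation at most $\exp(-e^{\ell/2}/2)$. Keeping the terms with $j=0$ gives
\[
 \EE_Vw(V)=1+o(N^{-6}),\qquad \EE_V[w(V)f(V)]=(1-N^{-5})b+o(N^{-6}).
\]
The event $|V|>e^\ell$ contributes $o(N^{-6})$ to both expectations, because $w\le e^{o(\ell)}$. Since $w\ge0$, it follows that
\[
 \max_{B(0,e^\ell)}f\ge(1-N^{-5})b-o(N^{-6}).
\]
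By \eqref{eq:v} and $b\ge1/N$, the right-hand side exceeds $v+N^{-6}>v+e^{-\ell}$. This is a contradiction.
\end{proof}

We now complete the proof of (a). Consider the laws $\nu'=\vartheta*\cN(0,e^{-4\ell}I_d)$, where $\vartheta$ is a probability measure on $B(0,e^\ell)$. Each satisfies $\Delta(\nu')\le Ce^{2\ell}$. Their feature vectors $(\tilde\nu'(Z_r))_r$ form a compact convex subset of $\mathbb C^M$. On (E1), the convolution changes each coordinate by at most $e^{-4\ell}\log^2N$. Lemma~\ref{lem:interior} bounds the support function of this set from below. By the separation theorem, w.h.p.\ the set contains every $z$ with
\begin{equation}\label{eq:disc}
 \max_r|z_r-\tilde\mu^N(Z_r)|\le e^{-\ell}/2 .
\end{equation}

By \eqref{eq:GammaG}, $\Gamma(e^{10\ell})=o(N)$. So \eqref{eq:Ebound} provides laws $\nu^0$ such that $\Delta(\nu^0)+e^{10\ell}\gamma_M(\nu^0,\mu^N)^2\to0$ in probability. In particular, w.h.p.\ $|\tilde\nu^0(Z_r)-\tilde\mu^N(Z_r)|\le\sqrt Me^{-5\ell}$ for all $r$. Put $\eta=e^{-3\ell}$. By \eqref{eq:disc} we can choose $\nu'$ with
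\[
 \tilde\nu'(Z_r)-\tilde\mu^N(Z_r)=-\frac{1-\eta}{\eta}\bigl(\tilde\nu^0(Z_r)-\tilde\mu^N(Z_r)\bigr),\qquad1\le r\le M .
\]
The mixture $\nu=(1-\eta)\nu^0+\eta\nu'$ has $\gamma_M(\nu,\mu^N)=0$. By convexity, $\Delta(\nu)\le\Delta(\nu^0)+Ce^{-\ell}$. Hence $\cE(\lambda,M,N)\to0$ in probability, whatever $\lambda$ is, and Lemma~\ref{lem:red} applies. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}(b)}\label{sec:b}

Now $\log\lambda\ge N^{(1+\epsilon)/(d+1)}$ and $M\ge N^{1+\epsilon}$. In this subsection put
\[
 k=\lceil N^{(1+\epsilon/2)/(d+1)}\rceil,\qquad \ell=N^{(1+\epsilon/3)/(d+1)},\qquad R=\log N .
\]
We work on the event $\max_i|Y_i|\le R$, which holds w.h.p. We first show that matching the sampled frequencies forces a match on a large ball of frequencies. The main task is to control the mass of $\nu$ far from the origin.

\begin{lem}\label{lem:rigid}
W.h.p., every probability measure $\nu$ with $\gamma_M(\nu,\mu^N)\le e^{-2k}$ and $\int|x|^2d\nu\le e^k$ satisfies
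\begin{equation}\label{eq:match}
 |\tilde\nu-\tilde\mu^N|\le e^{-\ell}\quad\text{on }B(0,\ell).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the frequencies.}
Partition $[-2,2]^d$ into grid cubes $A$ of side $h=1/\lceil kR^{d+1}\rceil$. Then $Mh^d\ge kN^{\epsilon/3}$. Let $\rho_A$ and $\rho_A^M$ be $\rho$ and $\rho^M$ conditioned on $A$. We claim that w.h.p., for all $A$,
\begin{equation}\label{eq:cells}
 \rho^M(A)\ge h^d/C,\qquad \sup_{|x|\le e^k}|\tilde\rho_A^M(x)-\tilde\rho_A(x)|\le R^{-d-1}.
\end{equation}
This is immediate for $M=\infty$. For finite $M$, the first bound follows from Chernoff's inequality. For the second, condition on which frequencies fall in each cube. Both transforms are $2\sqrt d$-Lipschitz, so it suffices to consider a $1/N$-net of $B(0,e^k)$, which has $e^{O(k)}$ points. By Hoeffding's inequality, the failure probability is at most $h^{-d}e^{O(k)}\exp(-Mh^dR^{-2d-2}/C)$, which tends to $0$.

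Put $\theta=\nu-\mu^N$. Let $\nu_{\rm out}$ be the restriction of $\nu$ to the complement of $[-9k,9k]^d$, let $m$ be its mass, and put $\theta_{\rm in}=\theta-\nu_{\rm out}$. By the Cauchy--Schwarz inequality and \eqref{eq:cells},
\begin{equation}\label{eq:avg}
 \int|\tilde\theta|\,d\rho_A^M\le Ch^{-d/2}e^{-2k}\le e^{-k}\qquad\text{for every }A .
\end{equation}
So each cube contains a point where $|\tilde\theta_{\rm in}|\le m+e^{-k}$. Since $\tilde\theta_{\rm in}/2\in\cB(9k\sqrt d)$ and $hk\to0$, Lemma~\ref{lem:bl}(i) gives
\begin{equation}\label{eq:in}
 |\tilde\theta_{\rm in}|+k^{-1}|\nabla\tilde\theta_{\rm in}|\le C(m+e^{-k})\quad\text{on }[-1,1]^d .
\end{equation}

\emph{Step 2: $m$ is exponentially small.}
Let $q$ be the probability density on $\RR$ proportional to $\sinc(y/(2k))^{2k}$. The normalizing factor is at most $1$, so $q(y)\le(2k/|y|)^{2k}$. Hence $\int_{|y|>4k}q\le e^{-k}$ and $\int|y|q\le5k$. Also $\tilde q$ is supported in $[-1,1]$. Put
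\[
 f(x)=\prod_{j=1}^d(\mathbf 1_{[-5k,5k]}*q)(x_j)=\int e^{\ii\xi\cdot x}\omega(\xi)\,d\xi,\qquad
 \omega(\xi)=\prod_{j=1}^d\frac{\sin(5k\xi_j)}{\pi\xi_j}\,\tilde q(\xi_j).
\]
Then $0\le f\le1$, $1-f\le de^{-k}$ on $[-k,k]^d$, and $f\le1/2$ outside $[-9k,9k]^d$. It follows that
\begin{equation}\label{eq:m}
 \frac m2\le\int(1-f)\,d\nu\le de^{-k}+\Bigl|\int f\,d\theta\Bigr| .
\end{equation}
Each factor of $\omega$, and $k^{-1}$ times its derivative, is bounded by $C\min\{k,|\xi_j|^{-1}\}$ and vanishes outside $[-1,1]$. Thus
\[
 \|\omega\|_{L^1}+k^{-1}\|\nabla\omega\|_{L^1}\le CR^d .
\]

We approximate $f$ by $f_M=\sum_A(\int_A\omega)\,\tilde\rho_A^M$, a sum in which only cubes inside $[-1,1]^d$ contribute. The density of $\rho_A$ is $h^{-d}(1+O(h))$ on $A$. The Poincar\'e inequality on each cube therefore gives
\[
 \Bigl\|\omega-\sum_A\Bigl(\int_A\omega\Bigr)\rho_A\Bigr\|_{L^1}\le Ch\bigl(\|\omega\|_{L^1}+\|\nabla\omega\|_{L^1}\bigr)\le\frac CR .
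\]
With \eqref{eq:cells}, this shows that $|f-f_M|\le C/R$ on $B(0,e^k)$. Moreover $|f-f_M|\le CR^d$ everywhere, and $\nu(|x|>e^k)\le e^{-k}$ by the moment assumption. Hence
\[
 \Bigl|\int(f-f_M)\,d\nu_{\rm out}\Bigr|\le\frac{Cm}R+CR^de^{-k}.
\]
By \eqref{eq:in},
\begin{align*}
 \Bigl|\int(f-f_M)\,d\theta_{\rm in}\Bigr|
 &=\Bigl|\sum_A\int_A\int_A\bigl(\tilde\theta_{\rm in}(\xi)-\tilde\theta_{\rm in}(\xi')\bigr)\rho_A^M(d\xi')\,\omega(\xi)\,d\xi\Bigr|\\
 &\le ChkR^d(m+e^{-k})\le\frac CR(m+e^{-k}).
\end{align*}
By \eqref{eq:avg}, $|\int f_M\,d\theta|\le CR^de^{-k}$. Insert these three bounds in \eqref{eq:m} and absorb the terms $Cm/R$ into the left-hand side. We obtain $m\le CR^de^{-k}$. Then \eqref{eq:in} gives
\begin{equation}\label{eq:low}
 |\tilde\theta|\le e^{-k/2}\quad\text{on }[-1,1]^d .
\end{equation}

\emph{Step 3: extrapolation.}
Let $\tau=\lfloor k/R^2\rfloor$. The nonnegative function $\sin^{2\tau}(x_j/(9k))$ belongs to $\cB(1)$. It is at most $(R/(9k))^{2\tau}$ at the data points, and at least $(3R/(9k))^{2\tau}$ when $6R\le|x_j|\le9k$. Integrating it against $\nu$ and using \eqref{eq:low}, we find
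\[
 \nu(6R\le|x_j|\le9k)\le9^{-\tau}+(9k)^{2\tau}e^{-k/2}\le9^{-\tau}+e^{-k/4}.
\]
Together with the bound on $m$, this shows that $\nu$ has mass at most $e^{-\tau}$ outside $[-6R,6R]^d$. Let $\theta'$ be the restriction of $\theta$ to this cube. Then $\tilde\theta'/2\in\cB(6R\sqrt d)$, and $|\tilde\theta'|/2\le e^{-\tau}$ on $B(0,1)$. Apply Lemma~\ref{lem:bl}(ii) with $r=\ell$. Since $\ell R^2=o(\tau)$, on $B(0,\ell)$ we get
\[
 |\tilde\theta|\le e^{-\tau}+2e^{C\ell R^2-\tau}+2e^{-8\ell}\le e^{-\ell}.\qedhere
\]
\end{proof}

Next we show that \eqref{eq:match} forces $\nu$ to concentrate on the data in a region where they are sparse.

\begin{lem}\label{lem:super}
W.h.p., every probability measure $\nu$ satisfying \eqref{eq:match} has $H(\nu\mid P_T)\ge N^{\epsilon/7}$.
\end{lem}

\begin{proof}
\emph{Step 1: choice of the region.}
Put $\eta=\epsilon/(6(d+1))$ and $b=N^\eta/\ell$, so that $b\to0$. Choose a deterministic point $x_*$ with
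\[
 p(x_*)=N^{-1-\eta}b^{-d}=\ell^dN^{-1-\epsilon/6}.
\]
Such a point exists by continuity, since this value tends to $0$ and $p$ vanishes at infinity. Moreover $Np(x_*)\ge N^{1/3}$. Condition (G) gives $|x_*|=O(\sqrt{\log N})$, and then $p=p(x_*)N^{o(1)}$ uniformly on $B(x_*,3)$.

Cover $B(x_*,2)$ by at most $Cb^{-d}\le N$ balls of radius $b$ centred in it. Each doubled ball contains on average $N^{-\eta+o(1)}$ data points. Fix an integer $J>2/\eta$. The probability that some doubled ball contains $J$ or more data points is at most $N^{1-J\eta+o(1)}$, which tends to $0$. So w.h.p.
\begin{equation}\label{eq:sparse}
 \text{every ball of radius $b$ centred in $B(x_*,2)$ contains at most $J$ data points.}
\end{equation}
Also w.h.p., $\mu^N(B(x_*,1/2))\ge\frac12\mu_T(B(x_*,1/2))$.

Translate to $x_*$ a fixed smooth function lying between the indicators of $B(0,1/2)$ and $B(0,1)$. Its Fourier transform decays faster than any power. By \eqref{eq:match}, its integrals against $\nu$ and $\mu^N$ differ by $o(1/N)$. Hence
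\begin{equation}\label{eq:mass}
 \nu(B(x_*,1))\ge p(x_*)N^{-o(1)}.
\end{equation}

\emph{Step 2: test functions.}
Set
\[
 m=\lfloor\ell/(4ed)\rfloor,\qquad \delta=4e^{-m/(J(d+2))},\qquad L=(4/\delta)^J=e^{m/(d+2)},\qquad E=\bigcup_iB(Y_i,\delta).
\]
Fix $x_0\in B(x_*,1)\setminus E$. We define a real function $g$ as a product of three kinds of factors, each equal to $1$ at $x_0$.

First, for each of the at most $J$ data points with $|Y_i-x_0|<b$, take
\[
 \frac{\sin(v_i\cdot(x-Y_i))}{\sin|x_0-Y_i|},\qquad v_i=\frac{x_0-Y_i}{|x_0-Y_i|}.
\]
This factor vanishes at $Y_i$ and belongs to $(2/\delta)\cB(1)$.

Second, consider the data points with $b\le|Y_i-x_0|<1$. By \eqref{eq:sparse} and greedy colouring, they split into at most $J$ classes $S$ such that the points of $S\cup\{x_0\}$ are at mutual distance at least $b$. Put $\chi(x)=\psi(x/b)^{\lceil\log(2N)\rceil}$. The matrix $(\chi(y-y'))_{y,y'\in S\cup\{x_0\}}$ has unit diagonal, and its off-diagonal entries are at most $1/(2N)$ in absolute value. Its inverse therefore has $\ell^1$ operator norm at most $2$. So some combination $\sum_ya_y\chi(\cdot-y)$ with $\sum_y|a_y|\le2$ equals $1$ at $x_0$ and vanishes on $S$. Take one such factor for each class. It belongs to $2\cB(CR/b)$, and $R/b=o(\ell)$.

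Third, take $\psi(\cdot-x_0)^m\in\cB(\ell/4)$. Its absolute value is at most $e^{-m}$ at all remaining data points.

The product satisfies $g\in L\cB(\ell/2)$, $g(x_0)=1$, and $|g(Y_i)|\le Le^{-m}$ for all $i$. Since $g^2\in L^2\cB(\ell)$, \eqref{eq:match} gives
\[
 \int g^2d\nu\le L^2(e^{-2m}+e^{-\ell})\le2L^2e^{-2m}.
\]
By the Lipschitz bound, $g\ge1/2$ on $B(x_0,1/(L\ell))$. This ball thus has $\nu$-mass at most $8L^2e^{-2m}$.

\emph{Step 3: entropy.}
The set $B(x_*,1)\setminus E$ can be covered by $C(L\ell)^d$ such balls with centres in the set. Its $\nu$-mass is therefore at most $C\ell^dL^{d+2}e^{-2m}=C\ell^de^{-m}$. By \eqref{eq:mass}, $\nu(E)\ge p(x_*)N^{-o(1)}$. On the other hand, $P_T$ has a bounded density, so $P_T(E)\le CN\delta^d\le e^{-\ell/C}$. Data processing for the partition $\{E,E^c\}$ yields
\[
 H(\nu\mid P_T)\ge\nu(E)\log\frac1{P_T(E)}-\log2\ge\ell\,p(x_*)N^{-o(1)}-\log2=N^{\epsilon/6-o(1)}.\qedhere
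\]
\end{proof}

To finish the proof of (b), we compare a near-minimizer with the law $Q[\mu_0,\nu]$, where $\nu=\mu^N*\cN(0,\lambda^{-1}I_d)$. By \eqref{eq:bridge}, its entropy is at most $C(\log\lambda+R^2)\le C\log\lambda$. Also
\[
 \lambda\gamma_M(\nu,\mu^N)^2\le\lambda\int\bigl(1-e^{-|\xi|^2/(2\lambda)}\bigr)^2\rho^M(d\xi)\le\frac12\int|\xi|^2\rho^M(d\xi),
\]
which is at most $R$ w.h.p. Lemma~\ref{lem:ee} and \eqref{eq:near} now give, w.h.p.,
\[
 \gamma_M(Q_T^{u_n},\mu^N)^2\le\frac{C\log\lambda}{\lambda}\le e^{-4k}.
\]
If $\cC(u_n)\le N$, then the second moment of $Q_T^{u_n}$ is at most $CN\le e^k$. In that case Lemmas~\ref{lem:rigid} and~\ref{lem:super} apply to $Q_T^{u_n}$. By Lemma~\ref{lem:ee} and data processing,
\[
 \cC(u_n)\ge2\sigma^2H(Q_T^{u_n}\mid P_T)\ge2\sigma^2N^{\epsilon/7}.
\]
Thus $\cC(u_n)\ge\min\{N,\,2\sigma^2N^{\epsilon/7}\}$ w.h.p. \qed

\section{Conclusion}

The population convergence theorem of \cite{nak} extends, with convergence in total variation, to controls trained on fixed target samples and fixed random features. For every kernel satisfying (A), it is enough that the information gain be $o(N)$. Under (G), the critical exponents in the penalty and in the feature count are given by the single comparison of $\min\{(\log\lambda)^{d+1},M\}$ with $N$.

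\paragraph{Future directions.}
Theorem~\ref{thm:gauss} does not locate the transition within the window $D_n=N_n^{1+o(1)}$. Its lower bound uses the tail of the target, so the exponents may differ for compactly supported targets. It would also be useful to know the dependence on the dimension, and how far a restricted class of neural drifts delays the divergence of the energy.

\begin{thebibliography}{99}\small
\bibitem{bs} A.~R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \emph{Ann. Statist.} 19 (1991).
\bibitem{bdh} E. Bayraktar, Z. Ding and H. Horikawa. Kinetic mean-field planning via Schr\"odinger bridges: existence, penalization, and consistency bounds. arXiv:2610.28924 (2026).
\bibitem{bnps} D. Belomestny, A. Naumov, N. Puchkin and D. Suchkov. Schr\"odinger bridge problem via empirical risk minimization. arXiv:2602.08374 (2026).
\bibitem{bj} H. Bohr and B. Jessen. One more proof of Kronecker's theorem. \emph{J. London Math. Soc.} 7 (1932).
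\bibitem{bm} M. Boutayeb and B. Missaoui. Mean-field control for generative modeling: Sinkhorn penalization and convergence analysis. arXiv:2612.20238 (2026).
\bibitem{brsh} G. Brunick and S. Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.} 23 (2013).
\bibitem{csi} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12 (1984).
\bibitem{em} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68 (2022).
\bibitem{eld} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176 (2020).
\bibitem{gzz} J. Garg, X. Zhang and Q. Zhou. Soft-constrained Schr\"odinger bridge: a stochastic control approach. arXiv:2403.01717 (2024).
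\bibitem{ht} C. Hern\'andez and L. Tangpi. Propagation of chaos for mean field Schr\"odinger problems. arXiv:2304.09340 (2023).
\bibitem{kr} B. Kurmanbek and E. Robeva. Multivariate super-resolution without separation. arXiv:2210.09979 (2022).
\bibitem{mtx} J. Ma, Y. Tan and R. Xu. Schr\"odinger bridge for generative AI: soft-constrained formulation and convergence analysis. arXiv:2510.11829 (2025).
\bibitem{mc} V.~I. Morgenshtern and E.~J. Cand\`es. Super-resolution of positive sources: the discrete setup. \emph{SIAM J. Imaging Sci.} 9 (2016).
\bibitem{nak} Y. Nakano. Kernel-based potential mean-field games with unbiased random Fourier $U$-statistics. arXiv:2605.29371 (2026).
\bibitem{pnw} A.-A. Pooladian and J. Niles-Weed. Plug-in estimation of Schr\"odinger bridges. arXiv:2408.11686 (2024).
\bibitem{rr} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems} 20 (2007).
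\bibitem{rw} C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press (2006).
\bibitem{skf} M.~W. Seeger, S.~M. Kakade and D.~P. Foster. Information consistency of nonparametric Gaussian process methods. \emph{IEEE Trans. Inform. Theory} 54 (2008).
\end{thebibliography}

\end{document}
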